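# t for Two: Finite-Sample Early Stopping with Leave-One-Out Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** CLASH (Adam et al., 2023) tests whether an experiment harms a subgroup by weighting each observation with the normal CDF of a studentized leave-one-out effect estimate. Its error guarantee is asymptotic and requires uniformly consistent estimates. We ask whether another CDF makes the weighted likelihood ratio test valid in finite samples at its usual threshold. Student's $t$ with two degrees of freedom does so for Gaussian, bounded and symmetric outcomes, for every linear estimator, sample size and dimension. For Gaussian outcomes, $t_\nu$ works if and only if $\nu\le2$, every valid CDF has tails of order at least $x^{-2}$, and the normal CDF has worst-case error $\alpha^{1/2+o(1)}$ at nominal level $\alpha$. The positive results follow from a necessary and sufficient criterion that also covers black-box learners.

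## 1 Introduction

An investigator who monitors a trial for harm rarely knows in advance who might be harmed. The same interim data must then locate the harmed group and supply the evidence for stopping. CLASH [1] does both by estimating each participant's treatment effect from the other participants. It turns that estimate into a weight through the normal CDF $\Phi$ and runs a standard stopping test on the weighted data.

Leaving an observation out makes it independent of its own weight, but it still influences the other weights. The weighted likelihood ratio is therefore a product of dependent factors, and in general it is not a martingale in any order. Such dependence is known to inflate the error of cross-fitted heterogeneity tests [9, 16]. Adam et al. avoid it by assuming estimates so accurate that, without harm, the total weight tends to zero. They choose $\Phi$ because its light tails make the weights converge at rate $o_p(1/n)$.

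In this paper we ask **which CDFs make the weighted test valid with no assumption on the accuracy of the estimates.** It is not evident that any does. We prove that

$$F_2(x)=\frac12+\frac{x}{2\sqrt{2+x^2}}, \tag{1}$$

the CDF of Student's $t_2$, does. No threshold is raised and no data are held out. With finitely many separated subgroups, the statistic stays within $O(1)$ of an oracle that knows who is harmed. Conversely, every CDF that achieves the rate $o_p(1/n)$ for subgroup means fails at small enough levels.

Earlier work treats this dependence mainly in two ways. One removes it by training only on earlier observations [5, 11, 16]. The result then depends on the order of the data, and early participants are never reweighted. The other calibrates it asymptotically, under stability [4], locality [8], or a fixed number of fitted coefficients [9]. Closest to our question are Zhang, Lee and Lei [17], who soften leave-one-out weights until a stability-based central limit theorem applies. Finite-sample tail bounds for cross-validation also exist, but they involve stability constants [3] or lose the held-out fraction in the exponent [6]. To our knowledge, (1) is the first rule shown to give a leave-one-out weighted likelihood ratio its nominal finite-sample level for all linear estimators.

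Our proofs borrow several ideas. The Gaussian argument uses data fission [10, 14] in continuous time and then averages out the auxiliary randomness, as in [6, 7]. The distribution-free argument uses the comparison of noise with erasures due to Samorodnitsky [15] and Polyanskiy and Wu [13], the area theorem of coding theory [2], and a theorem of Ordentlich and Polyanskiy [12].

## 2 Background and Setup

### 2.1 Randomized Experiment

We adopt the paired design that [1] uses for sequential tests. Let $Z_i$ be the treated outcome minus the control outcome in pair $i\le n$. We condition on all covariates and assume that the $Z_i$ are independent. A positive mean $\mu_i$ signifies harm. We consider three null models, each with scales $\sigma_i$.

- **Gaussian model.** $Z_i\sim\mathcal N(\mu_i,\sigma_i^2)$ with $\mu_i\le0$ and $\sigma_i$ known.
- **Bounded model.** $Z_i$ lies in an interval of known length $2\sigma_i$, and $\mu_i\le0$.
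- **Sign model.** $\mathbb P(Z_i>0\mid |Z_i|)\le1/2$, and $\sigma_i=|Z_i|$.

The sign model needs neither moments nor a known variance. It holds for any outcome distribution when treatment is randomized within pairs and has no effect. For binary outcomes it holds whenever $\mu_i\le0$.

### 2.2 Weighted Stopping Tests

A *linear estimator* and its standard error are

$$\hat\tau_i=\sum_{j\ne i}a_{ij}Z_j,\qquad s_i^2=\sum_{j\ne i}a_{ij}^2\sigma_j^2,$$

where the $a_{ij}$ are arbitrary functions of the covariates. Examples include subgroup means, least squares, ridge regression and kernel smoothers, with leave-one-out or $k$-fold fitting.

Given a CDF $F$, called the *link*, and thresholds $\delta_i$, set

$$w_i=F\Big(\frac{\hat\tau_i-\delta_i}{s_i}\Big), \tag{2}$$

with $w_i=\mathbf 1\{\hat\tau_i>\delta_i\}$ if $s_i=0$. CLASH takes $F=\Phi$ and $\delta_i=\delta$. For an alternative effect $\beta>0$, its weighted sequential probability ratio statistic is

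$$\Lambda=\sum_{i=1}^n w_i\ell_i,\qquad \ell_i=\beta Z_i-\tfrac12\beta^2\sigma_i^2 . \tag{3}$$

The test stops at a checkpoint if $\Lambda\ge\log(1/\alpha)$.

### 2.3 Valid Links

Fix a null model. Let $p_F(\alpha)$ be the supremum of $\mathbb P(\Lambda\ge\log(1/\alpha))$ over $n$, $(a_{ij})$, $(\delta_i)$, $\beta$ and all null laws. We call $F$ *valid* if $p_F(\alpha)\le\alpha$ for all $\alpha\in(0,1)$. By Markov's inequality, it suffices that $e^\Lambda$ is always an e-value, meaning $\mathbb Ee^\Lambda\le1$.

## 3 CLASH with Student Weights

### 3.1 Motivation

The weight $\Phi((\hat\tau_i-\delta_i)/s_i)$ is the probability that the estimator would exceed $\delta_i$ if Gaussian noise were added to its training outcomes. We generalize this by making the noise level random and the learner arbitrary.

Let $V>0$ and $\xi\sim\mathcal N(0,I_n)$ be independent of each other and of $Z$. A *learner* is a family of measurable maps $f_i:\mathbb R^{n-1}\times(0,\infty)\to[0,1]$. Its *vote weights* are

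$$w_i=\mathbb E[f_i(Y_{-i},V)\mid Z],\qquad Y_j=Z_j+\sigma_j\xi_j/\sqrt V. \tag{4}$$

Let $r(v)$ be the minimum mean squared error for estimating $\varepsilon$ from $\varepsilon+\xi_1/\sqrt v$. In the Gaussian model we take $\varepsilon$ standard normal, so $r(v)=1/(1+v)$. In the other two models we take $\varepsilon$ to be a fair random sign. Our first result (proved in App. A.1) identifies exactly how much noise is needed.

**Theorem 3.1 (Residual uncertainty determines validity).** *Fix one of the three null models, the law of $V$, and $\theta\in(0,1]$. The weights (4) satisfy $\mathbb Ee^{\theta\Lambda}\le1$ for all $n$, $\beta$, learners and null laws if and only if*

$$\theta\,\mathbb P(V\ge v)\le r(v)\quad\text{for all }v>0. \tag{5}$$

*In all three models, $r(v)\ge e^{-v}$.*

Informally, a learner working at precision $v$ leaves a fraction $r(v)$ of each outcome's variance unseen. All votes cast at that precision or higher must be tested on this remainder. The last claim shows that a standard exponential $V$ permits $\theta=1$ in every model. A standard normal divided by the square root of an independent standard exponential has the $t_2$ law, which leads to (1).

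### 3.2 Method

**Stage 1: Student weights.** For a linear estimator, compute (2) with $F=F_2$. For any other estimator, such as a causal forest, use (4) with $V\sim\mathrm{Exp}(1)$, where $f_i$ indicates that the refitted estimate exceeds $\delta_i$.

**Stage 2: Weighted test.** Stop if $\Lambda\ge\log(1/\alpha)$.

For linear estimators, the link is the only change from CLASH.

### 3.3 Properties

Our main theorem (proved in App. A.2) gives the finite-sample guarantee.

**Theorem 3.2 (Student weights limit unnecessary stopping).** *With the link $F_2$, every linear estimator satisfies $\mathbb Ee^\Lambda\le1$ in the Gaussian, bounded and sign models. In the Gaussian model, the same holds for the $t_\nu$ link whenever $0<\nu\le2$.*

The estimator may be misspecified or inconsistent, and it may use more covariates than observations. The next result (proved in App. A.3) shows that heavy tails are necessary. It applies to every CDF, whether or not it has the form (4).

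**Theorem 3.3 (Light-tailed links are invalid).** *In the Gaussian model, suppose that*

$$\liminf_{x\to\infty}x^2\{F(-x)+1-F(x)\}<\log2 .$$

*Then there is $\gamma<1$ such that $p_F(\alpha)\ge\alpha^\gamma$ for all small $\alpha$, even if the estimator is restricted to subgroup means. In particular, the $t_\nu$ link is valid if and only if $\nu\le2$.*

This rules out the normal link, the logistic link and hard thresholding, at any scale. For $F_2$ the limit equals $1$. Its tails therefore have the optimal order, and their constant is within a factor $1/\log2<1.45$ of the best possible.

For the original link we can determine the loss exactly (App. A.4).

**Theorem 3.4 (The normal link costs a square root).** *In the Gaussian model, $p_\Phi(\alpha)\le\sqrt\alpha$ for all $\alpha$, and $p_\Phi(\alpha)=\alpha^{1/2+o(1)}$ as $\alpha\to0$. The lower bound holds for subgroup means with $\sigma_i=1$, any fixed $\beta$, and $\delta_i=\beta$.*

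Doubling the threshold thus makes the original test valid, and no smaller constant multiple does. Doubling discards half of the evidence, whereas Student weights pay only an additive price (App. A.5).

**Proposition 3.5 (Student weights track the oracle).** *Let the outcomes be Gaussian or bounded, with arbitrary means. Put $w_i^*=\mathbf 1\{\mu_i>0\}$ and $\Lambda^*=\sum_iw_i^*\ell_i$. Suppose that the margins $\Delta_i=(2w_i^*-1)(\mathbb E\hat\tau_i-\delta_i)$ are positive. Then, with $F=F_2$,*

$$\mathbb E|\Lambda-\Lambda^*|\le3\sum_i\frac{s_i^2}{\Delta_i^2}\,\mathbb E|\ell_i| .$$

For means over $M$ subgroups of size at least two, with unit scales, $\sum_is_i^2\le2M$. With fixed effects and margins, the bound does not grow with $n$.

The same contrast holds for the paired $z$-test (App. A.6). Let $S=\sum_iw_i\sigma_i^2$ and $T=\sum_iw_iZ_i/\sqrt S$, with $T=0$ if $S=0$.

**Theorem 3.6 (Student weights restore the normal tail exponent).** *With $F=F_2$, every linear estimator satisfies $\mathbb P(T\ge b)\le29b^3e^{-b^2/2}$ for $b\ge1$, in all three models. With $F=\Phi$ in the Gaussian model, the worst-case value of $\mathbb P(T\ge b)$ is at most $2e^{-b^2/4}$, and it equals $e^{-(1+o(1))b^2/4}$ as $b\to\infty$.*

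### 3.4 The Decision to Stop

Investigators look at the data repeatedly, and after stopping they want to know who was harmed. The following corollary (proved in App. A.7) addresses both needs.

**Corollary 3.7 (Monitoring and interpretation).** *Use the link $F_2$.*

1. *Fix checkpoints $n_1<n_2<\cdots$ and levels with $\sum_k\alpha_k\le\alpha$. At $n_k$, refit all weights. Until the next checkpoint, add each new $\ell_i$ with any weight in $[0,1]$ determined by the covariates and earlier outcomes. Stop as soon as the sum reaches $\log(1/\alpha_k)$. In each null model, the probability of ever stopping is at most $\alpha$.*
2. *For Gaussian or bounded outcomes with arbitrary means, at any fixed checkpoint,*

$$\mathbb P\Big(\Lambda\ge\log(1/\alpha)\ \text{ and }\ \sum_iw_i\mu_i\le0\Big)\le\alpha .$$

By the second part, a stop is evidence that the population described by the fitted weights is harmed on average.

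## 4 Discussion and Limitations

The link in CLASH determines whether its error control survives inaccurate estimates. Inverse-square tails are necessary, and the $t_2$ link shows that they can suffice.

Our counterexamples use small levels and many subgroups. They do not contradict the theorems or simulations of [1], and we do not claim that $\Phi$ exceeds its level at $\alpha=0.05$. We report no simulations, and Markov's inequality may be conservative at a single checkpoint. Theorem 3.6 identifies a tail exponent but does not justify the usual normal critical values. The closed form (2) is covered only for linear estimators with the standard errors of Sec. 2.2. Other learners require the expectation (4), and any Monte Carlo error must be controlled separately. Finally, the optimal tail constant lies in $[\log2,1]$, and we have not determined it.

## A Proofs

Throughout, $\zeta$ is standard normal and $I$ denotes mutual information. We use the Gibbs variational inequality

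$$\mathbb E_Qh\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^h, \tag{6}$$

which is an equality when $dQ/dP\propto e^h$.

### A.1 Proof of Thm. 3.1: Residual uncertainty determines validity

**Reductions.** Conditioning on $(|Z_i|)_i$ turns the sign model into a case of the bounded model. Coordinates with $\sigma_i=0$ are constants with $\ell_i\le0$ and may be dropped. After rescaling, we may take $\sigma_i=1$ and $\ell_i=\beta_iZ_i-\beta_i^2/2$ with $\beta_i>0$.

Write $Y(v)=Z+\xi/\sqrt v$. For $t\in(1-\theta,1)$, let $v_t$ be the quantile of $V$ at level $1-(1-t)/\theta$. Under (5),

$$\theta w_i=\int_{1-\theta}^1\mathbb E[f_i(Y_{-i}(v_t),v_t)\mid Z]\,dt,\qquad r(v_t)\ge\theta\,\mathbb P(V\ge v_t)\ge1-t. \tag{7}$$

**Sufficiency in the Gaussian model.** Realize $Z=X(1)$, where $X(t)=\mu t+W(t)$ and $W$ is a standard Brownian motion in $\mathbb R^n$. The vector $X(t)/t-Z$ is independent of $Z$ and has law $\mathcal N(0,\frac{1-t}{t}I_n)$. By (7), $c_t=1/v_t-(1-t)/t\ge0$. Define

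$$h_i(t)=\mathbb E_\xi\, f_i\big(X_{-i}(t)/t+\sqrt{c_t}\,\xi_{-i},\,v_t\big)$$

for $t\in(1-\theta,1)$, and $h_i(t)=0$ otherwise. This process is progressively measurable, takes values in $[0,1]$, and satisfies $\mathbb E[\int_0^1h_i\,dt\mid Z]=\theta w_i$. Put

$$L=\sum_i\int_0^1h_i\big(\beta_i\,dX_i-\tfrac12\beta_i^2\,dt\big).$$

Since $\mu_i\le0$ and $h_i^2\le h_i$, the variable $e^L$ is at most the stochastic exponential of $\sum_i\int\beta_ih_i\,dW_i$. Hence $\mathbb Ee^L\le1$.

Given $Z_i$ and the path $X_{-i}$, the function $h_i$ is deterministic and $X_i$ is a Brownian bridge from $0$ to $Z_i$. The conditional mean of $\int h_i\,dX_i$ is therefore $Z_i\int h_i\,dt$. It follows that $\mathbb E[L\mid Z]=\theta\Lambda$, and Jensen's inequality gives $\mathbb Ee^{\theta\Lambda}\le1$.

**A contraction inequality.** Let $K$ be the channel that adds $\mathcal N(0,1/v)$ noise, and let $r$ be the error for a random sign. We show that, for laws $R,R_0$ on $[-1,1]$,

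$$\mathrm{KL}(RK\|R_0K)\le(1-r(v))\,\mathrm{KL}(R\|R_0). \tag{8}$$

Rounding to a finite grid does not increase the right side, and the left side is weakly lower semicontinuous. We may therefore assume finite supports.

Theorem 1 of [12] states that, for a channel with countable input alphabet, the supremum of $\mathrm{KL}(RK\|R_0K)/\mathrm{KL}(R\|R_0)$ can be restricted to pairs supported on two common points. We may take these points to be $\pm1$, because the output for two closer points is obtained from the output for $\pm1$ by an affine map and further noise.

Let $k_\pm$ be the two output densities, $q=R(\{1\})$, and $k_q=qk_++(1-q)k_-$. The case of degenerate $R_0$ is trivial. Otherwise, both sides of (8) and their first derivatives in $q$ vanish at $R=R_0$. Multiplied by $q(1-q)$, the second derivative of the right side is $1-r(v)$, and that of the left side is

$$q(1-q)\int\frac{(k_+-k_-)^2}{k_q}=1-\int\frac{k_+k_-}{k_q}.$$

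The last integral is convex in $q$ and symmetric about $1/2$, where it equals $r(v)$. This proves (8). By Cauchy–Schwarz,

$$r(v)=\int\frac{k_+k_-}{k_{1/2}}\ge\Big(\int\sqrt{k_+k_-}\Big)^2=e^{-v}.$$

Together with $1/(1+v)\ge e^{-v}$, this proves the last claim of the theorem.

**Sufficiency in the bounded model.** Let $P=\bigotimes_iP_i$ be the null law, and define $Q$ by $dQ/dP\propto e^{\theta\Lambda}$. By the equality case of (6), it suffices to show $\theta\,\mathbb E_Q\Lambda\le\mathrm{KL}(Q\|P)$. From now on $Z\sim Q$. For a random element $A$, write

$$D_i(A)=\mathbb E\,\mathrm{KL}(Q_{Z_i|A}\|P_i)=\mathrm{KL}(Q_i\|P_i)+I(Z_i;A)\ge0 .$$

*Step 1: bound each term by an entropy.* Hoeffding's lemma gives $\mathbb E_{P_i}e^{c\ell_i}\le1$ for $c\in[0,1]$. Applying (6) conditionally on $Y_{-i}(v)$,

$$\mathbb E_Q[f_i(Y_{-i}(v),v)\,\ell_i]\le D_i(Y_{-i}(v)).$$

*Step 2: replace noise by erasures.* Let $U_1,\dots,U_n$ be uniform on $[0,1]$ and independent of everything else. Let $\tilde Z_j(t)$ equal $Z_j$ if $U_j\le t$, and an erasure symbol otherwise.

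Replace the coordinates of $Y_{-i}(v_t)$ by those of $\tilde Z_{-i}(t)$, one at a time. When coordinate $j$ is replaced, let $C$ denote the other current coordinates. Given $C$, the variable $Y_j(v_t)$ is still $Z_j$ plus independent noise. Apply (8), after a translation, to the laws of $Z_j$ given $(Z_i,C)$ and given $C$. Since $1-r(v_t)\le t$, averaging gives

$$I(Z_i;Y_j(v_t)\mid C)\le t\,I(Z_i;Z_j\mid C)=I(Z_i;\tilde Z_j(t)\mid C).$$

By the chain rule, no replacement decreases the information about $Z_i$. Hence $D_i(Y_{-i}(v_t))\le D_i(\tilde Z_{-i}(t))$.

*Step 3: apply the chain rule in random order.* Since $P$ is a product, every ordering of the indices gives $\mathrm{KL}(Q\|P)=\sum_iD_i(Z_{J_i})$, where $J_i$ is the set of predecessors of $i$. Order the indices by the $U_j$. Given $U_i=t$, each other index belongs to $J_i$ independently with probability $t$. Averaging yields

$$\mathrm{KL}(Q\|P)=\sum_i\int_0^1D_i(\tilde Z_{-i}(t))\,dt .$$

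Combining (7) with the three steps gives $\theta\,\mathbb E_Q\Lambda\le\mathrm{KL}(Q\|P)$.

**Necessity.** Suppose that $\theta p>r(v)$, where $p=\mathbb P(V\ge v)$, and put $\eta=1-r(v)$. Let $P_\mu$ be the law of $m$ i.i.d. variables with mean $\mu$. They are $\mathcal N(\mu,1)$ in the Gaussian model and $\pm1$-valued in the other two. Their relative entropy to $P_0$, per coordinate, is $d(\mu)=\mu^2/2+o(\mu^2)$.

Let $g(y)=\mathbb E_0[Z_1\mid Y_1(v)=y]$, which is $\eta y$ or $\tanh(vy)$ respectively. In both cases $g(Y_1(v))$ has null mean $0$, null variance $\eta$, and conditional mean $\eta Z_1$ given $Z_1$.

Define a learner as follows. If $V<v$, it returns $0$. Otherwise it adds noise to lower the precision to $v$, and returns the probability, over that noise, that the average of $g(Y_j(v))$ over $j\ne i$ exceeds $\eta\beta$. A Chernoff bound gives

$$\mathbb E_0\Lambda=-\tfrac12m\beta^2\,\mathbb E_0w_1\ge-\tfrac12m\beta^2e^{-(m-1)c(\beta)},$$

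where $c(\beta)=\eta\beta^2-\log\mathbb E_0e^{\beta g}=\eta\beta^2/2+o(\beta^2)$.

Under $P_\mu$ with $\mu>\beta$, the law of large numbers gives $\mathbb E_\mu|w_1-p|\to0$. Thus $\Lambda/m\to p(\beta\mu-\beta^2/2)$ and $m^{-1}\log(dP_\mu/dP_0)\to d(\mu)$ in probability. The function $\psi(y)=e^y-1-y$ is nonnegative and is at least $e^y/2$ for $y\ge2$. Changing measure,

$$\mathbb E_0\psi(\theta\Lambda)\ge\exp\big\{m\big[\theta p(\beta\mu-\beta^2/2)-d(\mu)\big]-o(m)\big\}.$$

As $\mu\downarrow\beta$, the square bracket tends to $(\theta p-1)\beta^2/2+o(\beta^2)$. Since $\theta p-1>-\eta$, it exceeds $-c(\beta)$ when $\beta$ is small and $\mu$ is close to $\beta$. For large $m$,

$$\mathbb E_0e^{\theta\Lambda}=1+\theta\,\mathbb E_0\Lambda+\mathbb E_0\psi(\theta\Lambda)>1 .$$

In the Gaussian model the $o(\beta^2)$ terms vanish, so every $\beta>0$ works. ∎

### A.2 Proof of Thm. 3.2: Student weights limit unnecessary stopping

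Take $f_i(y,v)=\mathbf 1\{\sum_{j\ne i}a_{ij}y_j>\delta_i\}$ and $V\sim\chi^2_\nu/\nu$. Given $Z$, the sum $\sum_{j\ne i}a_{ij}Y_j$ is distributed as $\hat\tau_i+s_i\zeta/\sqrt V$. Hence (4) equals (2) with the $t_\nu$ link.

For $\nu=2$ we have $\mathbb P(V\ge v)=e^{-v}\le r(v)$, so Thm. 3.1 applies with $\theta=1$ in all three models.

For $\nu<2$, put $a=\nu/2$. By the beta–gamma identity, $V$ is a standard exponential times an independent variable $R\sim\mathrm{Beta}(a,1-a)/a$, and $\mathbb ER=1$. By concavity,

$$\mathbb P(V\ge v)=\mathbb Ee^{-v/R}\le\mathbb E\frac{R}{R+v}\le\frac1{1+v}.$$

This is (5) with $\theta=1$ in the Gaussian model. ∎

### A.3 Proof of Thm. 3.3: Light-tailed links are invalid

**One subgroup.** Fix $\beta>0$. Take one subgroup of size $m$, with unit variances, leave-one-out means and $\delta_i=\beta/2$. Put $x_m=\beta\sqrt{m-1}/2$ and

$$e_m=\mathbb E\big[F(\zeta-x_m)+1-F(\zeta+x_m)\big].$$

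Let $Q=(P_0+P_\beta)/2$. Under each component, $w_i$ is independent of $\ell_i$, so $\mathbb E_Q\Lambda=m\beta^2(1-e_m)/4$. Also $\mathrm{KL}(Q\|P_0)=m\beta^2/4-I_m$, where $I_m$ is the mutual information between the component label and $Z$. The label can be estimated consistently, so $I_m\to\log2$. By (6),

$$\log\mathbb E_0e^\Lambda\ge I_m-\frac m{m-1}\,x_m^2e_m .$$

The function $H(x)=F(-x)+1-F(x)$ is nonincreasing, and

$$e_m\le H(x_m-\sqrt{x_m})+2\,\mathbb P(|\zeta|>\sqrt{x_m}).$$

Since $x_{m+1}/x_m\to1$, the hypothesis implies $\liminf_m x_m^2e_m<\log2$. Therefore $\mathbb E_0e^\Lambda>1$ for some $m$.

**Many subgroups.** Suppose more generally that a one-subgroup statistic $\Lambda_1$ has $\mathbb E_0e^{\theta\Lambda_1}>1$. All its exponential moments are finite. Its mean is negative, since its weights cannot all vanish almost surely. So $\mathbb E_0e^{\kappa\Lambda_1}=1$ for some $\kappa\in(0,\theta)$.

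With $M$ such subgroups, $\Lambda$ is a sum of $M$ independent copies of $\Lambda_1$. Tilt each copy by $e^{\kappa\Lambda_1}$. By strict convexity of the moment generating function, the tilted mean $\rho$ is positive. Take $M=\lceil u/\rho\rceil$. By the central limit theorem, the tilted probability of $\{u\le\Lambda\le u+\sqrt u\}$ is at least some $c>0$ for large $u$. Undoing the tilt,

$$\mathbb P_0(\Lambda\ge u)\ge c\,e^{-\kappa(u+\sqrt u)}. \tag{9}$$

Take $\theta=1$, $u=\log(1/\alpha)$ and any $\gamma\in(\kappa,1)$ to obtain the first claim. For the $t_\nu$ link, $H(x)\asymp x^{-\nu}$, so the second claim follows together with Thm. 3.2. ∎

### A.4 Proof of Thm. 3.4: The normal link costs a square root

The link $\Phi$ corresponds to $V\equiv1$, for which (5) holds with $\theta=1/2$. Markov's inequality gives $p_\Phi(\alpha)\le\sqrt\alpha$.

For $\theta\in(1/2,1]$, condition (5) fails at $v=1$. The learner in the necessity part of App. A.1 then yields exactly the weights (2), with $F=\Phi$, leave-one-out means and $\delta_i=\beta$. By (9), $p_\Phi(\alpha)\ge\alpha^\theta$ for small $\alpha$. Let $\theta\downarrow1/2$. ∎

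### A.5 Proof of Prop. 3.5: Student weights track the oracle

Let $V\sim\mathrm{Exp}(1)$ and $U=V/(1+V)$. The density of $U$ is at most $\sup_v(1+v)^2e^{-v}=4/e$.

We have $w_i=\mathbb P(\hat\tau_i+s_i\zeta/\sqrt V>\delta_i\mid Z)$. Given $V$, the variable $\hat\tau_i-\mathbb E\hat\tau_i+s_i\zeta/\sqrt V$ is sub-Gaussian with variance proxy $s_i^2/U$. For $s_i>0$, this gives

$$\mathbb E|w_i-w_i^*|\le\mathbb E\exp\Big(-\frac{U\Delta_i^2}{2s_i^2}\Big)\le\frac{8s_i^2}{e\Delta_i^2}\le\frac{3s_i^2}{\Delta_i^2}.$$

If $s_i=0$, then $w_i=w_i^*$. Since $w_i$ is independent of $\ell_i$, multiplying by $\mathbb E|\ell_i|$ and summing proves the claim. ∎

### A.6 Proof of Thm. 3.6: Student weights restore the normal tail exponent

**Student link.** In the sign model, condition on the magnitudes. From (1), $(1+x_-^2)F_2(x)\in[1/3,1]$, where $x_-=\max(-x,0)$. Consequently $F_2(x+y)/F_2(x)$ and its reciprocal are both at most $6(1+y^2)$.

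Let $\bar w_i$ be the deterministic weight obtained by replacing $\hat\tau_i$ with its mean, and put $\bar S=\sum_i\bar w_i\sigma_i^2$. If $\bar w_i=0$ then $w_i=0$, so we omit such indices and assume $\bar S>0$. Since $\operatorname{Var}\hat\tau_i\le s_i^2$, both $w_i/\bar w_i$ and its reciprocal have mean at most $12$. The ratio $S/\bar S$ is a convex combination of the $w_i/\bar w_i$. By Jensen's inequality, it and its reciprocal also have mean at most $12$. Hence

$$\mathbb P\big(|\log(S/\bar S)|>b^2/2\big)\le24e^{-b^2/2}.$$

Off this event, $\log(b/\sqrt S)$ lies in a fixed interval of length $b^2/2$. A fixed geometric grid with ratio $1+1/b$ and at most $3b^3$ points then contains some $\beta$ with $b\le\beta\sqrt S\le b+1$. If also $T\ge b$, the statistic (3) for this $\beta$ satisfies

$$\Lambda\ge b\beta\sqrt S-\tfrac12\beta^2S\ge\tfrac12(b^2-1).$$

The weights do not depend on $\beta$. Thm. 3.2 and a union bound therefore give

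$$\mathbb P(T\ge b)\le(24+3\sqrt e\,b^3)e^{-b^2/2}\le29b^3e^{-b^2/2}.$$

**Normal link.** The vectors with coordinates $Y_j=Z_j+\sigma_j\xi_j$ and $Y_j'=Z_j-\sigma_j\xi_j$ are independent. Let $f_i=\mathbf 1\{\sum_{j\ne i}a_{ij}Y_j>\delta_i\}$. Because $f_i$ does not involve $\xi_i$, we have $\mathbb E[f_iY_i'\mid Z]=w_iZ_i$. Moreover,

$$\sum_if_iY_i'\le\sum_if_i(Y_i'-\mu_i)=\Big(2\sum_if_i\sigma_i^2\Big)^{1/2}\zeta$$

for a standard normal $\zeta$. Conditional Cauchy–Schwarz shows that $T\ge b>0$ implies $\mathbb E[\zeta^2\mid Z]\ge c^2$, where $c=b/\sqrt2$. The map $y\mapsto\cosh(c\sqrt y)$ is convex and increasing, so

$$\mathbb P(T\ge b)\le\frac{\mathbb E\cosh(c\zeta)}{\cosh(c^2)}\le2e^{-b^2/4}.$$

Finally, $\Lambda=\beta\sqrt S\,T-\beta^2S/2\le\max(T,0)^2/2$. Thus $\Lambda\ge b^2/2$ implies $T\ge b$, and Thm. 3.4 supplies the matching lower bound. ∎

### A.7 Proof of Cor. 3.7: Monitoring and interpretation

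In each null model, $\mathbb Ee^{c\ell_i}\le1$ for $c\in[0,1]$. Between consecutive checkpoints, the exponential of the running sum is therefore a nonnegative supermartingale. Its initial mean is at most $1$ by Thm. 3.2. Ville's inequality bounds the crossing probability by $\alpha_k$, and summing over $k$ proves the first part.

For the second part, apply Thm. 3.2 to the variables $Z_i-\mu_i$ with thresholds $\delta_i-\sum_{j\ne i}a_{ij}\mu_j$. The weights are unchanged, so

$$\mathbb E\exp\Big(\Lambda-\beta\sum_iw_i\mu_i\Big)\le1 .$$

Markov's inequality completes the proof. ∎
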